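# Ockham's Razor, Straight Paths, and Degrees of Belief

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kelly's Ockham efficiency theorem identifies the strategies that favor simplicity with those that reach the true theory at least cost in errors and retractions. But why should belief be all-or-nothing, and why should all retractions count alike? The theorem is proved here for every representation of belief and every measure of retraction that satisfies the triangle inequality. It holds after an arbitrary history and does not assume that the truth is finitely complex. The general theorem is then applied to Bayesians. If retraction is measured in odds, a Bayesian with a strictly positive prior can be exactly optimal in every finite problem, and the simplicity postulate is derived from efficiency in problems without ties for simplest. If retraction is measured in lost probability, the worst-case price of ties is an exact harmonic bound, and every strategy that respects the razor can be beaten by one that does not.

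## 1 Introduction

Suppose that three scientists study the same data. The first announces a theory or remains silent, the second keeps a list of serious candidates, and the third assigns probabilities. All three favor simple theories. Do they have the same reason for doing so?

Kelly (2008, corollary 8) supplies a reason for the first. A convergent strategy is always efficient, in errors, retractions, and retraction times, just in case it selects no theory but the uniquely simplest one and keeps that theory while it remains uniquely simplest. He suggests that the idea extends to the other two scientists (footnote 9), but he also judges Bayesians to be sub-optimal (footnote 19).

This paper presents one efficiency theorem for all three. Belief states may be objects of any kind, and the cost of passing between them may be any directed distance. Kelly's theorem is the case in which the states are answers and the distance counts retractions. The general theorem also shows that the verdict on Bayesians depends on how retraction is measured, and it yields exact conditions for the existence of optimal priors.

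## 2 Earlier Efficiency Arguments

The arguments reviewed here work with particular representations of belief and particular measures of retraction.

### 2.1 Counting Retractions

Schulte (1999) and Luo and Schulte (2006) derive short-run constraints on conjectures from the minimization of mind changes. Kelly (2004, 2008) connects such constraints with simplicity. Kelly, Genin, and Lin (2016) and Genin and Kelly (2019) pass to a topological setting and compare strategies by their reversals and cycles of opinion. The forcing argument in lemma 1 below comes from this tradition.

### 2.2 Chance

Kelly and Mayo-Wilson (2010a) extend the theorem to random strategies, using expected retractions and retractions in chance. Random data are studied by Kelly and Mayo-Wilson (2010b) and Genin (2018). Random strategies are an instance of what follows. Noisy data are not treated here.

### 2.3 Degrees of Belief

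The closest predecessor is Kelly (2011), which carries the argument over to disjunctions and to degrees of belief, with retraction measured by lost probability. No novelty is claimed for those special cases. Probabilities fit that argument when the theories are nested. When several theories are tied for simplest, however, a Bayesian must divide her probability among them, and she loses some of it when the tie is broken. The usual remedy is to give up sharp, additive probabilities.

## 3 Diagnosis

Two questions remain. The first is what the efficiency argument really requires of belief and retraction. The second is whether a Bayesian who faces ties has any efficiency-based reason to favor simplicity. The answer to the first is the triangle inequality, and that answer leads to an answer to the second.

## 4 A Fork in the Road

A courier does not yet know her destination. She knows which towns are the nearest candidates, and she knows that she may be called to any of them before being sent farther on. Which moves are safe?

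She may stay put. She may also advance along a stretch of road that belongs to a shortest route to *each* of the nearest towns. Any other move adds mileage if she is called to the wrong one. Conversely, safe moves never leave her with more mileage than the dispatcher could have forced on her anyway. None of this depends on the map, or on whether the roads run both ways. In what follows, the towns are theories, the nearest towns are the simplest theories, and the map is a space of belief states.

## 5 Problems and Simplest Theories

Let $E$ be a countable set of *effects*. A *problem* is a non-empty family $\Gamma$ of subsets of $E$, called *theories*. A *world* is a sequence $w=(w_0,w_1,\ldots)$ of pairwise disjoint, finite subsets of $E$ whose union $S_w$ belongs to $\Gamma$. Then $S_w$ is the theory *true* in $w$.

*Evidence* is a finite initial segment $e=w|k=(w_0,\ldots,w_{k-1})$ of a world. Write $S_e$ for its union, $e_-$ for the result of deleting its last entry, $\le$ for the initial segment relation, and $*$ for concatenation. The theories *unrefuted* at $e$ are:
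$$\Gamma|e=\{S\in\Gamma:S_e\subseteq S\}.$$
Each of them is true in some world through $e$.

A theory is *simplest* at $e$ if it is minimal in $\Gamma|e$ under inclusion. If several theories are simplest at $e$, the set of them is a *tie*. The *complexity* of $S$ at $e$ is the supremum of the $n$ for which $\Gamma|e$ contains a strict chain $S_0\subset\cdots\subset S_n=S$.

These are Kelly's notions, except that he requires every theory to be finite. The standing assumption here is weaker:

> For each $e$, every theory unrefuted at $e$ includes a theory that is simplest at $e$.

It holds when theories are finite, and also, for example, when $\Gamma$ contains all subsets of $E$.

## 6 Belief Spaces

A *belief space* for $\Gamma$ consists of a set $B$ of *states*, a state $\langle S\rangle$ of *certainty* in each theory $S$, and a *retraction measure* $d:B\times B\to[0,\infty)$ such that:
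$$d(a,a)=0;\qquad d(a,c)\le d(a,b)+d(b,c);\qquad d(\langle R\rangle,\langle S\rangle)>0\ \text{ if }R\ne S.$$
Symmetry is not assumed, and moving between distinct states may cost nothing. Inside $d$, abbreviate $\langle S\rangle$ to $S$.

The space may also restrict the states *permitted* at $e$, provided that the restriction depends only on $\Gamma|e$ and permits certainty in each unrefuted theory. All states are permitted unless otherwise stated. Here are some examples.

**Answers.** The states are the theories together with '?'. Let $d(a,b)=1$ if $a$ is a theory and $b\ne a$, and let $d(a,b)=0$ otherwise. This is Kelly's space.

**Random answers.** The states are random variables on a common probability space whose values are answers to a problem with finite theories. The measure is the expectation of the preceding one.

**Partial beliefs.** The states are functions $p:\Gamma\to[0,1]$ with sum at most one. The measure is *lost probability*:
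$$d(p,p')=\sum_S\max\{0,\,p(S)-p'(S)\}.$$

**Plausibilities.** The states are functions $x:\Gamma\to[0,1]$ with maximum value one. The measure is the largest *gain*:
$$d(x,y)=\sup_S\max\{0,\,y(S)-x(S)\}.$$
Here, as in the preceding example, $\langle S\rangle$ is the indicator of $S$. A disjunction of theories is represented by its indicator. A change of disjunction then costs one if the new disjunction fails to entail the old, and nothing otherwise.

**Weighted effects.** Let $E=\mathbb N$, let $B=\Gamma$ contain all subsets of $E$, and let $d(R,S)=\sum_{a\in R\triangle S}2^{-a}$. Now the truth may be infinitely complex, and small corrections cost little.

## 7 Strategies, Costs, and Efficiency

A *strategy* $M$ assigns a permitted state to each $e$. It is a *solution* if, in every world $w$, both $d(M(w|i),S_w)$ and $d(S_w,M(w|i))$ tend to zero.

The first output is free. Accordingly, when $e$ is empty, read $M(e_-)$ as a symbol $\bot$ with $d(\bot,b)=0$ for all $b$. Writing $b_i=M(w|i)$ and $b_{-1}=\bot$, define the *costs*:
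$$\mathrm{err}(M,w)=\sum_{i\ge0}d(b_i,S_w);\qquad r_t(M,w)=\sum_{i\ge t}d(b_{i-1},b_i)\quad(t\ge0).$$
So $r_0$ is total retraction, and the other $r_t$ record how late it occurs.

In the space of answers, these are Kelly's costs. The first counts false answers. His ordering puts one sequence of retraction times below another just in case, for each $t$, it has no more entries $\ge t$, as one sees by matching entries from the last backward. His least upper bounds therefore correspond to suprema of the $r_t$.

For $S\in\Gamma|e$, the *worst-case costs* $\mathrm{err}(M,e,S)$ and $r_t(M,e,S)$ are the suprema over worlds through $e$ in which $S$ is true. A *rival* of $M$ at $e$ is a solution that agrees with $M$ on the proper initial segments of $e$.

One solution is *as efficient as* a rival at $e$ if none of its worst-case costs is greater, for any $S\in\Gamma|e$. It is *more efficient* if, in addition, one of them is smaller. A solution is *optimal* at $e$ if it is as efficient as every rival. It is *retraction-optimal* at $e$ if that is so when only $r_0$ is counted.

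These comparisons proceed theory by theory and do not mention simplicity. Kelly's comparisons proceed *class by class*, with suprema taken over all theories of a given complexity.

## 8 Ockham's Razor and Straightness

Say that $M$ is *Ockham* at $e$ if
$$d(M(e),R)=0\quad\text{for every }R\text{ simplest at }e.$$
That is, $M$ believes nothing that it would have to retract in order to accept a simplest theory.

The *detour* of $M$ at $e$, relative to $R$, is the non-negative quantity:
$$\Delta(M,e,R)=d(M(e_-),M(e))+d(M(e),R)-d(M(e_-),R).$$
Say that $M$ is *straight* at $e$ if its detour is zero relative to every theory simplest at $e$. At the empty evidence, straightness and the Ockham property coincide. A property holds *from $e$ onward* if it holds at every $e'\ge e$, and *always* if it holds at all evidence.

In the space of answers, the Ockham property says that $M(e)$ is '?' or the uniquely simplest theory. An always Ockham strategy is always straight just in case it never drops a theory that remains uniquely simplest, which is Kelly's *stalwartness*. So the always straight, Ockham solutions are his *normal Ockham* strategies.

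A space has *no dead ends* if every solution that is straight and Ockham at the proper initial segments of $e$ has a rival at $e$ that is straight and Ockham from $e$ onward.

**Proposition 1 (no dead ends)** *Let the theories be finite. The spaces of answers, random answers, and partial beliefs have no dead ends. If the problem has no ties, then no belief space for it has dead ends.*

## 9 Unique Optimality of Straight Ockham Strategies

Fix any problem and any belief space for it. The longest itinerary from state $b$ to theory $S$ through increasingly complex theories has length:
$$V(b,e,S)=\sup\Big\{d(b,S_0)+\sum_{i=1}^n d(S_{i-1},S_i)\ :\ S_0\subseteq\cdots\subseteq S_n=S\text{ in }\Gamma|e\Big\}.$$
This is the exact worst-case price of convergence.

**Theorem 2 (optimality)** *Let $M$ be a solution that is straight from $e$ onward, where $e$ has length $k$. Then $M$ is retraction-optimal at $e$ and, for each $S\in\Gamma|e$,*
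$$r_k(M,e,S)=V(M(e_-),e,S).$$
*If $M$ is also Ockham from $e$ onward, then $M$ is optimal at $e$, and $r_t(M,e,S)=V(\bot,e,S)$ for all $t>k$.*

Conversely, each violation incurs a penalty at least as large as the violation.

**Theorem 3 (unique optimality)** *Let $M$ be a solution and let $R$ be simplest at $e$, which has length $k$. There is a rival $M'$ at $e$ such that, in every world $w$ through $e$ in which $R$ is true:*
$$r_k(M',w)=d(M(e_-),R),\qquad r_k(M,w)\ge d(M(e_-),R)+\Delta(M,e,R);$$
$$r_{k+1}(M',w)=0,\qquad r_{k+1}(M,w)\ge d(M(e),R).$$

Neither theorem assumes anything about the conduct of $M$ before $e$. Together they yield the main result.

**Corollary 4 (general Ockham efficiency characterization)** *A solution is retraction-optimal from $e$ onward if and only if it is straight from $e$ onward. It is optimal from $e$ onward if and only if it is straight and Ockham from $e$ onward.*

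*If the space has no dead ends, the following are equivalent for a solution $M$, whether costs are compared theory by theory or class by class:*

1. *$M$ is always straight and Ockham;*
2. *$M$ is always optimal;*
3. *no rival is ever more efficient than $M$.*

Kelly's corollary 8 is the case of answers and finite theories. The present result also applies where no strategy solves the problem in his sense. In the space of weighted effects, $M(e)=S_e$ is a solution, and it is the only one that is always optimal.

The result also says how to proceed after a violation, a question raised in Kelly's footnote 15. Suppose that one has rashly guessed an answer during a tie. Keeping the guess until one theory is uniquely simplest, adopting that theory, and behaving normally thereafter is straight. So that course minimizes worst-case total retractions in every theory at once.

When one theory is uniquely simplest, the penalty for a violation is paid in *every* theory, however complex. That is so even if no optimal solution exists.

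**Theorem 5 (uniform penalty)** *Let $M$ be a solution, let $R$ be the only simplest theory at $e$, which has length $k$, and let $\epsilon>0$. Some rival $M'$ is as efficient as $M$ at $e$ and satisfies, for every $S\in\Gamma|e$:*
$$r_0(M',e,S)+\Delta(M,e,R)-\epsilon\le r_0(M,e,S);$$
$$r_{k+1}(M',e,S)+d(M(e),R)-\epsilon\le r_{k+1}(M,e,S).$$

## 10 Efficient Bayesians

In this section and the next, theories are finite, so there are countably many worlds. A *regular prior* is a probability distribution that gives each world positive probability. Let $p_e(S)$ be the posterior probability of $S$ given $e$. In world $w$, the probability of the evidence decreases to that of $w$, so $p_{w|i}(S_w)$ tends to one.

Represent the Bayesian's state by the odds of each theory against a most probable one:
$$x_e(S)=p_e(S)\big/\max_R p_e(R).$$
This is a solution in the space of plausibilities, and $p_e$ can be recovered from it. The normalization is familiar from relative likelihood (cf. Shafer 1976) and from odds-based acceptance rules (Lin and Kelly 2012).

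The resulting measure charges the Bayesian for rehabilitating theories that she had discounted. Passing from $(.5,.5)$ to $(.99,.01)$ is free, whereas passing back is not. It is the only monotone, positively homogeneous function of the vector $g$ of gains that agrees with the count of retractions on disjunctions. For $g$ lies above $g(S)$ times the indicator of each $S$, and below $\sup g$ times the indicator of its support.

Since $d(x,R)=1-x(R)$, the conditions of corollary 4 read as follows.

- *Ockham:* every simplest theory is a most probable theory.
- *Straight* (after the outset): no simplest theory loses plausibility, and each gains at least as much as any other theory does.

It remains to be seen whether conditioning on a single prior can satisfy them. Let the *tie graph* on $\Gamma$ join two theories when they belong to a common tie.

**Theorem 6 (efficient priors)** *In the space of plausibilities:*

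1. *some regular prior is always retraction-optimal if and only if every tie is finite;*
2. *some regular prior is always optimal if and only if every connected component of the tie graph is finite.*

So every finite problem, including Kelly's problem of causal discovery on finitely many variables, has an exactly optimal, regular Bayesian solution. Its rivals include strategies that assert disjunctions or suspend judgment.

The two conditions differ. If the theories are $S_n=\{0,\ldots,n+1\}\setminus\{n\}$, for $n\ge0$, then each tie has two members, but the tie graph is an infinite path.

Theorem 6 lets the Bayesian choose her likelihoods. Suppose, instead, that they are given. A *delay law* assigns to the effects $a$ independent waiting times $\tau_a$, each with full support on $\mathbb N$. If $S$ is true, each $a\in S$ appears in entry $w_{\tau_a}$. A delay law and a strictly positive distribution $q$ on $\Gamma$ determine a regular prior.

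**Theorem 7 (simplicity postulate)** *In a problem without ties, the following are equivalent in the space of plausibilities:*

1. *$q(R)\ge q(S)$ whenever $R\subset S$;*
2. *under every delay law, the Bayesian is always optimal;*
3. *under every delay law, the Bayesian is retraction-optimal at the outset.*

Condition (1) is the simplicity postulate of Wrinch and Jeffreys (1921), in the form appropriate to the inclusion order. Condition (3) mentions only worst-case total retractions in each theory, so the derivation presupposes no bias toward simplicity.

## 11 A Word on Lost Probability

Suppose that one insists on measuring retraction by lost probability. Call a solution *probabilistic* if its output at each $e$ is a probability distribution on $\Gamma|e$. Then $d(p,R)=1-p(R)$, so no such output is Ockham at a tie. By theorem 3, no probabilistic solution is optimal there, even among probabilistic rivals. How well can one do, and does the razor still help?

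Let $L_n(M)$ be the supremum of total lost probability over the worlds whose theory has complexity $n$ at the outset. Let $H_k=1+\frac12+\cdots+\frac1k$. Say that $M$ *minimally respects the razor* if its most probable theories always include a simplest one.

**Theorem 8 (the price of ties)**

1. *If at most $k$ theories are ever simplest at once, then some probabilistic solution, concentrated on simplest theories, has $L_n\le(n+1)H_k-1$ for all $n$.*
2. *For each $k$, there is such a problem in which every probabilistic solution has $L_n\ge(n+1)H_k-1$ for all $n$.*
3. *For each $k\ge2$, there is such a problem, with complexities $0$ and $1$ only, in which every probabilistic solution that minimally respects the razor has $L_n\ge n+H_{k+1}-\frac32$ for $n=0,1$. Yet for each $\epsilon>0$, some regular prior has $L_n\le n+1+\epsilon$ for $n=0,1$.*

Parts (1) and (2) adapt the marking strategy and the harmonic lower bound from the theory of online algorithms (Fiat et al. 1991, Borodin et al. 1992).

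In part (3), $H_{k+1}-\frac32$ exceeds one when $k\ge6$, and it grows without bound. So a single Bayesian retracts less, in each complexity class, than every probabilistic solution that minimally respects the razor. She does so by remaining almost certain of the *most complex* theory until the tie is broken. That theory cannot be refuted, so it serves her as a substitute for suspension of judgment.

## 12 Ockham, Ignorance, and Probability

The efficiency argument requires neither all-or-nothing belief, nor equal weights on retractions, nor a finitely complex truth. In every belief space, the optimal solutions are those that keep each simplest theory available at no cost and make no detour on the way to it.

What varies from space to space is whether that advice can be followed. During a tie, it requires a state that is uncommitted among the simplest theories. Measured in odds, equal probabilities provide such a state, and the Bayesian can be as efficient as anyone. Measured in lost probability, they do not, and she may do better by disregarding simplicity until the tie is broken. By theorem 5, only ties allow such an exception.

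## 14 Appendix: Proofs and Lemmas

Say that state $b$ is *within $\epsilon$ of* $S$ if $d(b,S)\le\epsilon$ and $d(S,b)\le\epsilon$. A *world of* $S$ is a world in which $S$ is true.

**Proof of proposition 1.** From $e$ onward, let the rival output $\langle R\rangle$ when $R$ is uniquely simplest, and the null state ('?' or the zero function) at ties. Elsewhere, let it agree with the given solution. In each world $w$, eventually $S_{w|i}=S_w$, which is then uniquely simplest. So the rival is a solution. It is Ockham from $e$ onward, and a move to $\langle R\rangle$ is never a detour relative to $R$. That settles the case without ties.

For answers and partial beliefs, it remains to check straightness at a tie. The preceding state $b$ is $\bot$ or was Ockham. If it is $\bot$ or null, all three terms of the detour vanish. Otherwise, $b$ puts some weight $\alpha$ on a theory $S$ that was uniquely simplest, and no weight elsewhere. Every unrefuted theory includes $S$, so there can be a tie only if $S$ is now refuted. Hence, the detour relative to each simplest theory is $\alpha+0-\alpha$. For random answers, apply the argument for answers to almost every outcome and take expectations. ⊣

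**Proof of theorem 2.** By lemmas 1 and 2, $r_k(M,e,S)=V(M(e_-),e,S)$, and no rival has a smaller value. For $t\le k$, the cost $r_t$ exceeds $r_k$ by a finite amount common to all rivals and all worlds through $e$. So $M$ minimizes the worst-case $r_t$ for each $t\le k$.

Suppose that $M$ is also Ockham from $e$ onward. For $t>k$, we have $r_t\le r_{k+1}$. So the same lemmas give $r_t(M,e,S)=V(\bot,e,S)$, which no rival improves.

If $S$ is not simplest at $e$, every rival has infinite worst-case error in $S$, by lemma 1. If $S$ is simplest at $e$, it remains so along each of its worlds through $e$. Then the only errors of $M$ in those worlds precede $e$, and every rival shares them. ⊣

**Proof of theorem 3.** Let $M'$ output $\langle R\rangle$ at each $e'\ge e$ at which $R$ is unrefuted, and let it agree with $M$ elsewhere. If $w$ passes through $e$ and $S_w\ne R$, then $S_w\not\subseteq R$, by minimality of $R$. So $R$ is eventually refuted in $w$. Hence, $M'$ is a solution, and its costs in worlds of $R$ are as stated.

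In those worlds, lemma 3 gives $r_{k+1}(M,w)\ge d(M(e),R)$. Adding $d(M(e_-),M(e))$ to both sides gives the bound on $r_k(M,w)$. ⊣

**Proof of corollary 4.** The first two equivalences follow by applying theorems 2 and 3 at each $e'\ge e$. Class bounds are suprema of theory bounds, so (1) implies both versions of (2). Each version of (2) implies the same version of (3).

Suppose that (1) fails, and let $e$ be evidence of least length $k$ at which it fails. Since there are no dead ends, some rival $M^*$ at $e$ is straight and Ockham from $e$ onward. By theorem 2, $M^*$ is as efficient as $M$ in both senses.

Let $a=d(M(e_-),M^*(e))$. Since $M^*$ is straight and Ockham at $e$, we have $d(M(e_-),R)=a$ for every simplest $R$. So $M^*$ has worst-case costs $r_k=a$ and $r_{k+1}=0$ in each simplest theory, and hence in the class of complexity zero. By theorem 3, $M$ has $r_k>a$ or $r_{k+1}>0$ in some simplest theory. So both versions of (3) fail. ⊣

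**Proof of theorem 5.** Follow a world of $R$ through $e$ to evidence $v\ge e$, of length $m$, such that $M(v)$ is within $\epsilon/2$ of $R$. For each finite or infinite continuation $f$ of $e$, obtain $f^\circ$ by deleting the members of $S_v$ from each entry of $f$. Every theory in $\Gamma|e$ includes $R$, and hence $S_v$. So $e*f$ and $v*f^\circ$ leave the same theories unrefuted if $f$ is finite, and have the same true theory if $f$ is infinite.

Put $M'(e*f)=M(v*f^\circ)$, and let $M'$ agree with $M$ elsewhere. Let $w=e*f$ be a world, and let $w^\circ=v*f^\circ$. The outputs of $M'$ in $w$ are those of $M$ in $w^\circ$, with stages $k,\ldots,m-1$ deleted. So $M'$ is a solution, and $\mathrm{err}(M',w)\le\mathrm{err}(M,w^\circ)$. Also, $r_t(M',w)\le r_t(M,w^\circ)$. For $t\le k$, that follows from the triangle inequality. For $t>k$, it follows from $r_t(M',w)=r_{t+m-k}(M,w^\circ)$.

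Let $b=M(e_-)$. At stages $k+1,\ldots,m$ of $w^\circ$, strategy $M$ retracts at least
$$d(M(e),M(v))\ge d(M(e),R)-\epsilon/2.$$
So $r_{k+1}(M,w^\circ)$ is at least $r_{k+1}(M',w)$ plus this amount. At stages $k,\ldots,m$, it therefore retracts at least $d(b,R)+\Delta(M,e,R)-\epsilon/2$. In place of those retractions, $M'$ pays only $d(b,M(v))\le d(b,R)+\epsilon/2$. Taking suprema over the worlds $w$ of $S$ through $e$ gives all the claims. ⊣

**Proof of theorem 6.** By corollary 4, part (1) concerns priors that are always straight, and part (2) concerns priors that are always straight and Ockham. Each $x_e$ is summable and is positive on $\Gamma|e$.

*Necessity in (1).* Suppose that the Bayesian is always straight. The theories simplest at the outset have plausibility one, so there are finitely many of them. Suppose that infinitely many theories are simplest at $e$. Then infinitely many of those include the same initially simplest theory $R$. By their minimality, $R\notin\Gamma|e$.

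Present $R$, then present empty entries until every other theory has plausibility at most $1/2$, and then present $S_e\setminus R$. The last step refutes $R$, so some theory gains at least $1/2$. The infinitely many theories just mentioned are now simplest. By straightness, each has plausibility at least $1/2$, contradicting summability.

*Necessity in (2).* The theories simplest at $e$ are also simplest at the one-entry evidence $e'=(S_e)$. If the Bayesian is straight and Ockham at $e'$, each such theory $R$ satisfies $1-x_{()}(R)=d(x_{()},x_{e'})$. So $x_{()}$ is constant on ties, and hence on components. It is positive and summable, so the components are finite.

*Sufficiency.* For (1), let $P_e$ be the set of theories simplest at $e$. For (2), let $G_e$ be the graph on $\Gamma|e$ that joins theories tied at some $e'\ge e$, and let $P_e$ be the component of $G_e$ containing the theories simplest at $e$. In both cases, $P_e$ is finite. If $S_e\in\Gamma$, then $S_e$ is uniquely simplest for as long as it is unrefuted, so $P_e=\{S_e\}$.

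Choose a positive, summable $x_{()}\le1$ that equals one on $P_{()}$. In case (2), choose it constant on each component. For $e'=e*D$, put $\delta=1-\max\{x_e(S):S\in P_{e'}\}$. With $\eta_D$ as in lemma 4, define:
$$x_{e'}(S)=\begin{cases}x_e(S)+\delta&\text{if }S\in P_{e'};\\ \eta_D\,x_e(S)&\text{if }S\in(\Gamma|e')\setminus P_{e'};\\ 0&\text{otherwise.}\end{cases}$$
Then $x_{e'}$ has maximum one, each simplest theory gains $\delta\ge0$, and no theory gains more. So the strategy is always straight.

In case (2), each component of $G_{e'}$ lies within a component of $G_e$. By induction, $x_e$ is constant on the components of $G_e$, and hence equals one on $P_e$. So the strategy is also always Ockham.

Condition (i) of lemma 4 holds because $P_{e'}=\{S_{e'}\}$ when $S_{e'}\in\Gamma$. Condition (ii) holds because $P_{e'}$ is finite. So the strategy arises from a regular prior. ⊣

**Proof of theorem 7.** Let $F_a(t)=\Pr(\tau_a\ge t)$. At evidence $e$ of length $t$, the posterior of $S\in\Gamma|e$ is proportional to $q(S)\prod_{a\in S\setminus S_e}F_a(t)$.

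Assume (1), and let $R$ be simplest at $e$. Every $S\in\Gamma|e$ includes $R$, so $R$ is most probable, and
$$x_e(S)=\frac{q(S)}{q(R)}\prod_{a\in S\setminus R}F_a(t).$$
Thus, the Bayesian is always Ockham, and so is straight at the outset. Let $R'$ be simplest at $e'=e*D$. For $S\in\Gamma|e'$, since $F_a(t)\ge F_a(t+1)$:
$$x_e(S)=x_e(R')\,\frac{q(S)}{q(R')}\prod_{a\in S\setminus R'}F_a(t)\ \ge\ x_e(R')\,x_{e'}(S).$$
So $S$ gains at most $(1-x_e(R'))\,x_{e'}(S)\le1-x_e(R')$, which is the gain of $R'$. Hence, the Bayesian is always straight, and (2) follows by theorem 2. Evidently, (2) implies (3).

Suppose that (1) fails, so $q(R)<q(S)$ for some $R\subset S$. Let $R_0\subset\cdots\subset R_n=R$ be a longest chain in $\Gamma$ ending with $R$. By theorem 2, the solution that is always certain of the simplest theory retracts at most $n$ in worlds of $R$.

Choose a delay law with $F_a(1)=\epsilon$ for $a\in R$ and $F_a(n+1)\ge1-\epsilon$ for $a\notin R$. Consider:
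$$w=(R_0,\ R_1\setminus R_0,\ \ldots,\ R_n\setminus R_{n-1},\ \emptyset,\ \emptyset,\ldots).$$
For $1\le i\le n$, every theory including $R_i$ has plausibility at most $\epsilon/q(R_{i-1})$ at $w|i$, and one of them has plausibility one at $w|(i+1)$. At $w|(n+1)$, the plausibility of $R$ is at most $q(R)/\big(q(S)(1-\epsilon)^{|S\setminus R|}\big)$. Using lemma 3 for the remaining stages, total retraction in $w$ is at least
$$\sum_{i=1}^n\Big(1-\frac{\epsilon}{q(R_{i-1})}\Big)+1-\frac{q(R)}{q(S)(1-\epsilon)^{|S\setminus R|}}.$$
This exceeds $n$ for small $\epsilon$, so (3) fails. ⊣

**Proof of theorem 8.** For (1), proceed in phases. At the start of a phase, mark the simplest theories. Output the uniform distribution on the unrefuted marked theories, and start a new phase as soon as none remains. Unrefuted marked theories remain simplest. Since the true theory is eventually uniquely simplest, this is a solution.

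When the number of survivors falls from $m$ to $m'\ge0$, the loss is $(m-m')/m\le H_m-H_{m'}$, where $H_0=0$. So a completed phase costs at most $H_k$, and the final phase costs at most $H_k-1$.

Suppose that phases start at $e_0<\cdots<e_j$ in $w$. Working backward, choose $R_0\subseteq\cdots\subseteq R_j\subseteq S_w$ with $R_i$ simplest at $e_i$. Since $R_{i-1}$ is refuted at $e_i$, the $R_i$ are distinct. So at most $n$ phases are completed if $S_w$ has complexity $n$, and the bound follows.

For (2), introduce effects $g_\sigma,h_{\sigma,1},\ldots,h_{\sigma,k}$ for each finite sequence $\sigma$ over $\{1,\ldots,k\}$. Put $T_{()}=\emptyset$ and
$$T_{\sigma j}=T_\sigma\cup\{g_\sigma\}\cup\{h_{\sigma,i}:i\ne j\}.$$
The theories are the $T_\sigma$ with $\sigma$ non-empty. Inclusion corresponds to extension of sequences, so a sequence of length $n+1$ gives a theory of complexity $n$. Let $\sigma$ be the longest sequence occurring as a subscript in $e$, or the empty sequence if there is none. The theories simplest at $e$ are the $T_{\sigma j}$ with $h_{\sigma,j}\notin S_e$, so there are at most $k$ of them.

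Nature plays $n+1$ rounds, starting with $\sigma$ empty. In each round, she first presents $g_\sigma$. While $m\ge2$ of the $T_{\sigma j}$ survive, the theories extending some one of them have total probability at least $1/m$. She refutes those theories by presenting the corresponding $h_{\sigma,j}$. This costs the solution at least $H_k-1$, and it leaves $S_e=T_{\sigma j}$ for the surviving $j$.

After the last round, she presents nothing further. After any other round, she waits until $T_{\sigma j}$ has probability above $1-\epsilon$, and then begins the next round with $\sigma j$, thereby refuting $T_{\sigma j}$. The total loss is at least $(n+1)(H_k-1)+n(1-\epsilon)$, and $\epsilon$ is arbitrary.

For (3), let $E=\{1,\ldots,k\}$. Let $\Gamma$ consist of $E$ and the $k$ *simple* theories $E\setminus\{i\}$. Effect $i$ refutes only $E\setminus\{i\}$.

Suppose that $M$ minimally respects the razor. While $m\ge2$ simple theories survive, one of them has probability at least $1/(m+1)$, and nature refutes it. The loss is at least $\sum_{m=2}^k1/(m+1)=H_{k+1}-\frac32$. Nature may stop there, in a world of complexity zero. Or she may wait until the survivor has probability near one and then refute it. This gives both lower bounds.

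For the upper bounds, let $0<\alpha\le\min\{\epsilon,1\}/k$. At each tie, put $x_e(E)=1$ and give each unrefuted simple theory plausibility $\alpha$. Any other evidence has the form $e'=e*D$ with $S_{e'}\in\Gamma$. There, put $x_{e'}(S_{e'})=1$ and, if $S_{e'}\ne E$, put $x_{e'}(E)=\eta_Dx_e(E)$. By lemma 4, these are the odds of a regular prior.

The probability of $E$ does not fall while the tie lasts, and it falls monotonically while just one simple theory survives. So $E$ loses at most one in all. A simple theory loses probability only when it is refuted, and it loses at most $\alpha$ if that happens in a step from a tie. The only other possible loss is that of a sole surviving simple theory. It is at most one, and it occurs only if $E$ is true. Hence, $L_n\le n+1+k\alpha\le n+1+\epsilon$. ⊣

**Lemma 1 (lower bounds for all solutions)** *Let $M$ be a solution, let $e$ have length $k$, and let $S\in\Gamma|e$. Then $r_k(M,e,S)\ge V(M(e_-),e,S)$, and $r_t(M,e,S)\ge V(\bot,e,S)$ for all $t$. If $S$ is not simplest at $e$, then $\mathrm{err}(M,e,S)=\infty$.*

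**Proof.** Fix $t$, a chain $S_0\subseteq\cdots\subseteq S_n=S$ in $\Gamma|e$, and $\epsilon>0$. Follow a world of $S_0$ through $e$ to evidence $e_0\ge e$, of length at least $t$, such that $M(e_0)$ is within $\epsilon$ of $S_0$. Given $e_{i-1}$, we have $S_{e_{i-1}}\subseteq S_{i-1}\subseteq S_i$. So one can follow a world of $S_i$ to $e_i\ge e_{i-1}$ such that $M(e_i)$ is within $\epsilon$ of $S_i$. Finally, extend $e_n$ to a world of $S$.

By the triangle inequality, the retractions after $e_{i-1}$, up to and including $e_i$, total at least $d(S_{i-1},S_i)-2\epsilon$. Those from stage $k$ up to and including $e_0$ total at least $d(M(e_-),S_0)-\epsilon$. Summing and letting $\epsilon$ tend to zero gives both retraction bounds.

If $R\subset S$ belongs to $\Gamma|e$, follow a world $w$ of $R$ through $e$. Along it,
$$d(M(w|i),S)\ge d(R,S)-d(R,M(w|i))\longrightarrow d(R,S)>0.$$
Each initial segment of $w$ extends to a world of $S$, so the errors in such worlds are unbounded. ⊣

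**Lemma 2 (upper bounds for straight strategies)** *Let $M$ be straight from $e$ onward, where $e$ has length $k$, and let $w$ pass through $e$. Then $r_k(M,w)\le V(M(e_-),e,S_w)$. If $M$ is also Ockham at $e$, then $r_{k+1}(M,w)\le V(\bot,e,S_w)$.*

**Proof.** Write $b_i=M(w|i)$ and fix $N\ge k$. Choose $R_N\subseteq S_w$ simplest at $w|N$. Working backward, choose $R_{i-1}\subseteq R_i$ simplest at $w|(i-1)$, which is possible because $R_i$ is unrefuted there. Then $R_k\subseteq\cdots\subseteq R_N\subseteq S_w$ is a chain in $\Gamma|e$. For $k<i\le N$, straightness and the triangle inequality give:
$$d(b_{i-1},b_i)=d(b_{i-1},R_i)-d(b_i,R_i)\le d(b_{i-1},R_{i-1})+d(R_{i-1},R_i)-d(b_i,R_i).$$
The sum telescopes, so:
$$\sum_{i=k+1}^Nd(b_{i-1},b_i)\le d(b_k,R_k)+\sum_{i=k+1}^Nd(R_{i-1},R_i).$$
If $M$ is Ockham at $e$, the first term on the right vanishes, so the right side is at most $V(\bot,e,S_w)$. In any case, add $d(b_{k-1},b_k)$ to both sides. By straightness at $e$, the first term on the right becomes $d(b_{k-1},R_k)$, so the right side is at most $V(b_{k-1},e,S_w)$. Let $N$ tend to infinity. ⊣

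**Lemma 3 (remaining distance)** *If $M$ is a solution, then $r_{t+1}(M,w)\ge d(M(w|t),S_w)$.*

**Proof.** For $N>t$, the triangle inequality gives $d(M(w|t),S_w)\le r_{t+1}(M,w)+d(M(w|N),S_w)$. The last term tends to zero. ⊣

**Lemma 4 (realization by conditioning)** *Let the theories be finite. Fix positive numbers $\eta_D$, indexed by the finite sets $D\subseteq E$, with sum at most $1/2$. For each $e$, let $x_e$ be a plausibility state that is positive exactly on $\Gamma|e$, and let $x_{()}$ be summable. Suppose that, for all evidence $e'=e*D$:*

*(i) if $S_{e'}\in\Gamma$, then $x_{e'}(S_{e'})=1$ and $x_{e'}(S)\le\eta_Dx_e(S)$ for every other $S$;*

*(ii) if $S_{e'}\notin\Gamma$, then $x_{e'}/x_e$ is bounded on $\Gamma|e'$.*

*Then some regular prior has posterior proportional to $x_e$ at every $e$.*

**Proof.** Fix $e$. For each $D$ such that $e*D$ is evidence, define $\rho_{e,D}>0$, by induction on $|D|$, so that:
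$$\rho_{e,D}\,x_{e*D}(S)\le\eta_D\,x_e(S)\quad\text{for all theories }S\ne S_e\cup D.\tag{$\dagger$}$$
If $S_e\cup D\notin\Gamma$, then any sufficiently small value will do, by (ii). If $S_e\cup D=R\in\Gamma$, put:
$$\rho_{e,D}=x_e(R)-\sum_{D'\subsetneq D}\rho_{e,D'}\,x_{e*D'}(R).$$
By $(\dagger)$ for the smaller sets, $x_e(R)/2\le\rho_{e,D}\le1$. Then $(\dagger)$ for $D$ follows from (i).

For $S\in\Gamma|e$ and $D\subseteq S\setminus S_e$, define:
$$Q_S(D\mid e)=\rho_{e,D}\,x_{e*D}(S)/x_e(S).$$
These numbers are positive. By (i) and the definition of $\rho_{e,S\setminus S_e}$, they sum to one, and $Q_S(S\setminus S_e\mid e)\ge1/2$.

Use them as transition probabilities given $S$. At each stage, all the remaining effects of $S$ appear with probability at least $1/2$. Once they have appeared, only empty entries follow. So the process is concentrated on the worlds of $S$, and it gives each of them positive probability.

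Give $S$ prior probability proportional to $x_{()}(S)$. The resulting prior on worlds is regular. In the joint probability of $S$ and $e$, the ratios of plausibilities telescope, leaving $x_e(S)$ times a factor that does not depend on $S$. ⊣
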